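# The Price of Learning the Source in Soft Guessing Allowing Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies soft guessing under log-loss allowing errors when the guesser knows the source only through $n$ samples. Let $M$ be the alphabet size, $D$ the distortion level, and $N=M/\lfloor 2^D\rfloor\ge2$. For error probability $\epsilon\le1/2$, we determine the factor by which the smooth Rényi entropy bound of [Saito, arXiv:2307.11306] must be enlarged, up to constants depending only on the moment order $\rho$. For fixed $\epsilon\in(0,1/2]$ and $N\to\infty$, this factor is bounded if and only if $n=\Omega(M\ln N+N^{2\rho/(1+\rho)})$. At the threshold $n\sim(c/\epsilon)M\ln N$ with $\rho\le1$, the minimax ratio to the optimal cost converges to $K^\rho$, where $K>1$ solves $c(K\ln K-K+1)=\rho/(1+\rho)$. We also find the sample complexity of estimating the smooth Rényi entropy of order $\alpha\in(0,1)$. For fixed $\epsilon\in(0,1/2]$ and small fixed accuracy, it is $\Theta(M\ln M+M^{2-2\alpha})$.

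## I. Introduction

The information-theoretic study of guessing goes back to Massey [1] and to Arikan [2], who bounded guessing moments by the Rényi entropy. Kuzuoka [3] allowed the guesser to give up with total probability $\epsilon$; see also Sakai and Tan [4]. Wu and Joudeh [5] replaced guessed symbols by distributions judged under log-loss.

Saito [6] combined these two models and bounded the minimal cost by the smooth Rényi entropy [8]. Saito and Joudeh [7] later identified the optimal strategy and tightened the bounds. Both papers query the most probable symbols first and stop when mass exactly $1-\epsilon$ has been covered. Each of these two steps requires the source distribution.

In this paper, we determine how far that requirement can be relaxed. The guesser receives $n$ training samples and must meet the error constraint, on average over the samples, for every source. For $\epsilon\le1/2$, we prove three results.

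1. We find the order of the unavoidable multiplicative loss, uniformly in $M$, $D$, $\epsilon$ and $n$. It has one term for learning the order of the guesses and one for learning when to stop.
2. For fixed $\epsilon>0$, we find the exact limiting loss when $n$ is proportional to $M\ln N$, provided the stopping term vanishes. This proviso always holds for $\rho\le1$.
3. For fixed $\epsilon>0$, large $M$ and small accuracy, we find the number of samples needed to estimate the entropy that appears in [6].

The closest earlier work is the following. Sundaresan [9] studied the minimax redundancy of guessing over a family of sources, without errors. Blocki and Liu [10] gave additive confidence bounds on guessing curves, using a frequency-ranked dictionary and held-out data. Gao *et al.* [11] showed that distribution-free prediction sets on the real line cannot have near-optimal volume. These works do not give the multiplicative loss studied here.

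Estimating the Shannon entropy takes $\Theta(M/\ln M)$ samples [12]. The unsmoothed Rényi entropy of order $\alpha<1$ takes $M^{1/\alpha+o(1)}$ samples [13], and sharp results for Rényi and min-entropies appear in [14], [15]. We are not aware of corresponding results for the smooth Rényi entropy.

We borrow several tools. Our stopping rule is split conformal calibration [16]. Our estimation converse combines moment matching [17], [18] with Paninski's pairing of symbols [19]. The main new step is an exchange argument, Lemma 5, that compares the learned order with the optimal one at every rank.

Section II collects preliminaries. Section III states the problem and the one-shot bounds, which are proved in Section IV. Section V gives the exact limit, Section VI treats entropy estimation, and Section VII concludes.

## II. Preliminaries

### A. Basic Notations

A source is a distribution $P$ on $\mathcal X=\{1,\dots,M\}$. It is *sorted* if $P(1)\ge\dots\ge P(M)$. Sorting is only a labelling for the analysis and is unknown to the guesser.

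We write $\log=\log_2$, $(a)_+=\max\{a,0\}$, and
$$h(t):=t\ln t-t+1.$$
Relative entropies are in nats. In Sections III–V, the symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $\rho$, and $\lesssim_\xi$ also allows dependence on $\xi$.

### B. Smooth Rényi Entropy

For $\alpha\in(0,1)$, the smooth Rényi entropy [8] is
$$H^\epsilon_\alpha(P):=\frac{\log S(P)}{1-\alpha},\qquad S(P):=\min\Big\{\sum_xQ(x)^\alpha:\ 0\le Q\le P,\ \sum_xQ(x)\ge1-\epsilon\Big\}.$$

**Lemma 1** ([20, Theorem 1]). Let $P$ be sorted, and let $i^*$ be the least integer with $\sum_{i\le i^*}P(i)\ge1-\epsilon$. The minimum is attained by the function $Q^*$ of total mass $1-\epsilon$ that equals $P$ below $i^*$ and vanishes above $i^*$.

### C. Some Probabilistic Tools

**Lemma 2.** Let $\tilde P$ be the empirical distribution of $n$ independent samples from $P$.

(a) For $K>1$, $t\ge KP(x)$ and $\xi\in(0,1)$,
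$$\mathbb P[\tilde P(x)\ge t]\le e^{-nt\,h(K)/K},\qquad \mathbb P[\tilde P(x)<(1-\xi)P(x)]\le e^{-\xi^2nP(x)/2}.$$

(b) Let $\Phi=|\{x:\tilde P(x)\ge t_x\}|$ for deterministic thresholds $t_x$. For $r\ge1$, we have $\mathbb E\Phi^r\le C_r(\mathbb E\Phi+(\mathbb E\Phi)^r)$.

*Proof:* Part (a) consists of the Chernoff bounds, since $h(t)/t$ increases for $t>1$. Multinomial counts are negatively associated [21], so the $j$-th factorial moment of $\Phi$ is at most $(\mathbb E\Phi)^j$. This gives (b) for integer $r$. For other $r$, use $\Phi^r\le\Phi^{\lceil r\rceil}$ if $\mathbb E\Phi\le1$, and Jensen's inequality otherwise. ∎

The next lemma is a standard Chebyshev construction; compare [17].

**Lemma 3.** For each integer $J\ge1$, there are distributions $\nu_0$ on $[-1,1]$ and $\nu_1$ on $[-1,2]$ whose first $J$ moments agree, with $\nu_1(\{2\})\ge4^{-J}$.

*Proof:* Lagrange interpolation at $x_i=\cos(i\pi/J)$, $0\le i\le J$, gives $f(2)=\sum_i(-1)^ia_if(x_i)$ with $a_i>0$, for every polynomial $f$ of degree at most $J$. Taking the Chebyshev polynomial $f=T_J$ gives $\sum_ia_i=T_J(2)\le4^J$. Move the odd terms to the left side and normalize the two resulting measures. ∎

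## III. Soft Guessing Allowing Errors From Samples

### A. Problem Setup

Fix $D\ge0$, $\rho>0$ and $\epsilon\in[0,1/2]$, and put
$$L:=\lfloor2^D\rfloor,\qquad N:=M/L,\qquad u:=1-\epsilon,\qquad\alpha:=1/(1+\rho).$$

As in [6], a strategy consists of distributions $\hat P_1,\hat P_2,\dots$ on $\mathcal X$ and probabilities $\pi_1,\pi_2,\dots$ of giving up just before each guess. Guess $j$ *accepts* $x$ if $\log(1/\hat P_j(x))\le D$, and every symbol must be accepted by some guess. A guess accepts at most $L$ symbols. Conversely, the uniform distribution on a set of at most $L$ symbols accepts exactly that set.

Let $g(x)$ be the index of the first guess accepting $x$, and let $a(x)=\prod_{j\le g(x)}(1-\pi_j)$. The error probability and the cost are, respectively,
$$1-\sum_xP(x)a(x)\qquad\text{and}\qquad\sum_xP(x)a(x)g(x)^\rho .$$

Let $C^\star(P)$ be the minimal cost with error probability at most $\epsilon$. For sorted $P$, put $F(k)=\sum_{i\le k}P(i)$ and $q(v)=\min\{k:F(k)\ge v\}$. By [7, Proposition 1] and [6, Theorem 1],
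$$C^\star(P)=\int_0^u\Big\lceil\frac{q(v)}L\Big\rceil^\rho dv\ \le\ B(P):=1-\epsilon+\Big(\frac2L\Big)^\rho2^{\rho H^\epsilon_\alpha(P)}.\tag{1}$$
Note that $C^\star(P)\ge1/2$ and $2^{\rho H_\alpha^\epsilon(P)}=S(P)^{1+\rho}$. The integral is convex in $u$, so mixing strategies does not help a guesser who knows $P$.

**Definition 1.** Let $Y_1,\dots,Y_n,X$ be independent with law $P$. A *learner* knows $M,D,\rho,\epsilon$ and maps $Y^n$, possibly at random, to a strategy for guessing $X$. Its error probability and its cost $C_n(P)$ are averaged over $Y^n$ and its own randomness. It is *valid* if its error probability is at most $\epsilon$ for every $P$.

**Definition 2.** With infima over valid learners, let
$$R_n:=\inf\sup_P\frac{C_n(P)}{C^\star(P)},\qquad R_n^B:=\inf\sup_P\frac{C_n(P)}{B(P)}.$$

Thus $R_n^B$ is the factor by which the achievability bound of [6] must be multiplied. By (1), $R_n^B\le R_n$.

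### B. One-Shot Upper and Lower Bounds of the Minimax Ratio

Define
$$\delta:=(L/n)^{\frac\rho{1+\rho}},\qquad\bar\epsilon:=\epsilon+\delta,\qquad\lambda:=\frac{n\bar\epsilon}M,\qquad\Lambda:=1+\ln\frac{\bar\epsilon}\delta,$$
$$\kappa:=1+\frac{\Lambda}{\ln(e+\Lambda/\lambda)},\qquad\Gamma:=\frac{\bar\epsilon N^\rho}{(n\bar\epsilon)^{(1+\rho)/2}}.$$

**Theorem 1.** For $\rho>0$, $\epsilon\in[0,1/2]$, $M\ge2L$ and $n\ge2L$,
$$R^B_n\gtrsim1+(\kappa/\lambda)^\rho+\Gamma\tag{2}$$
and
$$R_n\lesssim1+(\kappa/\lambda)^\rho+\Gamma.\tag{3}$$
Hence both ratios have exactly this order.

*Proof:* See Section IV-A for (2) and Section IV-B for (3). ∎

For $n<2L$, both ratios are of order $N^\rho$. The lower bound follows from (2) at $n=2L$ and monotonicity in $n$. The upper bound follows by never giving up.

**Corollary 1.** Fix $\rho>0$ and $\epsilon\in(0,1/2]$, and let $N\to\infty$. The two ratios stay bounded if and only if
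$$n=\Omega\big(M\ln N+N^{2\rho/(1+\rho)}\big).$$

*Proof:* We may assume $n\ge2L$. Then $\lambda=\Theta(n/M)$ and $\Lambda=\Theta(\ln(n/L))$. The quantity $\kappa/\lambda$ is bounded exactly when $\Lambda/\lambda$ is bounded, which holds exactly when $n=\Omega(M\ln N)$. The quantity $\Gamma$ is bounded exactly when $n=\Omega(N^{2\rho/(1+\rho)})$. ∎

**Remark 1.** For $\epsilon=0$, the setting of [5], Theorem 1 gives the threshold $n\asymp MN^\rho$. Allowing a fixed error probability therefore saves a power of $N$ in the amount of data.

**Remark 2.** For $D=0$ and fixed $\epsilon\in(0,1/2]$, the setting of [3], the threshold changes form at $\rho=1$. It is $M\ln M$ for $\rho\le1$ and $M^{2\rho/(1+\rho)}$ for $\rho>1$. With $n=M$ and $\rho\le1$, the loss is $\Theta((\ln M/\ln\ln M)^\rho)$.

## IV. Proof of Theorem 1

We repeatedly use
$$n\delta\ge1,\qquad\bar\epsilon\le3/2,\qquad\delta^{1+\rho}(N/\bar\epsilon)^\rho=\lambda^{-\rho}.\tag{4}$$

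### A. Proof of (2)

Fix a valid learner. A point mass has $C_n\ge1/2$ and $B\lesssim1$, which gives the term $1$.

**1) A planted family.** Let $1\le m\le M-1$ be an integer, and let $s>0$ satisfy $ms\le1/4$. Choose disjoint blocks $\mathcal B_1,\dots,\mathcal B_m\subset\{2,\dots,M\}$ of size $b=\lfloor(M-1)/m\rfloor$. Then $mb\ge M/4$. Assign masses as follows:

- symbol $1$ has mass $1-\epsilon-ms$;
- every symbol in a block has mass $p:=\epsilon/(mb)$;
- one symbol $\Theta_j$ in each block has additional mass $s$.

Let $Q$ take all the mass of symbol $1$ and mass $s$ from each $\Theta_j$. This shows $S(P)\le1+ms^\alpha$, so
$$B(P)\lesssim1+ms(m/L)^\rho.\tag{5}$$

Draw the $\Theta_j$ independently and uniformly, and let $\mathbb P$ denote the resulting joint law. For real $k\ge0$, the set $\mathcal S_k=\{x:g(x)\le k/L\}$ has at most $k$ elements. Put $\psi(k)=m^{-1}\sum_j\mathbb P[\Theta_j\in\mathcal S_k]$. Then
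$$\mathbb P[X\in\mathcal S_k]\le1-\epsilon-ms+kp+ms\,\psi(k).$$
Validity therefore gives
$$\mathbb P[\text{success},\ g(X)>k/L]\ge ms(1-\psi(k))-kp.\tag{6}$$

Let $\mathbb P_j$ be the law of $(\Theta,Y^n,\text{strategy})$ when the additional mass of block $j$ is moved to symbol $1$. Under $\mathbb P_j$, the symbol $\Theta_j$ is independent of the strategy. For $t\ge1$, let
$$\mathcal E_j=\{\Theta_j\in\mathcal S_k,\ |\mathcal S_k\cap\mathcal B_j|\le tk/m\}.$$
At most $m/t$ blocks violate the size condition. Hence
$$\psi(k)\le\frac1t+\max_j\mathbb P[\mathcal E_j],\qquad\mathbb P_j[\mathcal E_j]\le\frac{tk}{mb}\le\frac{4tk}M.\tag{7}$$

**2) The term $(\kappa/\lambda)^\rho$.** Put $y=\bar\epsilon/\delta\ge1$, so that $\kappa\le2+\ln y\le2\sqrt y$. If $n\delta>M-1$, then $\lambda\ge y/2$ and $\kappa/\lambda\le4$, so there is nothing to prove. Otherwise take
$$c_0=\frac1{200},\qquad m=\lfloor n\delta\rfloor,\qquad s=\frac{c_0\kappa}n,\qquad k=\frac{msM}{16\bar\epsilon},\qquad t=4.$$
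Then $ms\le2c_0\bar\epsilon/\sqrt y\le1/4$ and $kp\le ms/4$. By (7),
$$\mathbb P_j[\mathcal E_j]\le2c_0/\sqrt y\le\min\{1/8,\ e^{-\Lambda/2}\}.$$

We claim that $\mathbb P[\mathcal E_j]\le1/4$. If $\kappa\le17$, the two laws of $(\Theta,Y^n,\text{strategy})$ are within total variation distance $ns\le1/8$, and the claim follows.

If $\kappa>17$, then $\Lambda>16$ and $\ln(e+\Lambda/\lambda)<\Lambda$. Also $\epsilon\ge\bar\epsilon/2$, so $np\ge\lambda/2$ and $s/p\le\Lambda/\lambda$. Symbol $1$ contributes negatively to the relative entropy, so
$$\mathrm{KL}(\mathbb P\|\mathbb P_j)\le n(p+s)\ln\Big(1+\frac sp\Big)\le ns\Big[1+\ln\Big(1+\frac sp\Big)\Big]\le2c_0\kappa\ln\Big(e+\frac\Lambda\lambda\Big)\le4c_0\Lambda.$$
Data processing gives $\mathbb P[\mathcal E_j]\le(4c_0\Lambda+\ln2)/(\Lambda/2)\le1/4$, as claimed.

Thus $\psi(k)\le1/2$. By (6) and (4), the cost averaged over the family is at least
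$$\frac{ms}4(k/L)^\rho\asymp\kappa^{1+\rho}\lambda^{-\rho}.$$
By (5), every member of the family has $B\lesssim1+\kappa\delta(n\delta/L)^\rho\lesssim\kappa$. Some member therefore has $C_n/B\gtrsim(\kappa/\lambda)^\rho$.

**3) The term $\Gamma$.** If $\epsilon\le\delta$, then (4) gives $\Gamma\le\bar\epsilon N^\rho\lesssim\lambda^{-\rho}$, which is already covered.

Suppose $\epsilon>\delta$, and put $\Delta=\sqrt{\epsilon/n}\le\epsilon$. Let $P_0$ and $P_1$ give symbol $1$ the masses $1-\epsilon$ and $1-\epsilon-\Delta$, and let both be uniform on the other symbols. Put $W=(M-1)^{-1}\sum_{x\ge2}a(x)$. Validity at $P_1$ gives $\mathbb E_1W\ge\Delta/(2\epsilon)$.

Under $P_0$, the one-sample likelihood ratio is $1+V$ with $|V|\le1$, $\mathbb EV=0$ and $\mathbb EV^2\le2/n$. For $r=(1+\rho)/\rho$, we have $(1+V)^r\le1+rV+C_rV^2$. The $n$-sample likelihood ratio thus has $r$-th moment at most $e^{2C_r}$. Hölder's inequality gives $\mathbb E_0W^{1+\rho}\gtrsim(\Delta/\epsilon)^{1+\rho}$.

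List the symbols $x\ge2$ by increasing $g(x)$. The $i$-th has $g(x)\ge i/L$, and $0\le a(x)\le1$. Therefore
$$C_n(P_0)\ge\frac\epsilon{M-1}\,\mathbb E_0\int_0^{(M-1)W}(t/L)^\rho dt\gtrsim\epsilon N^\rho(\Delta/\epsilon)^{1+\rho}\asymp\Gamma.$$
Since $B(P_0)\lesssim1$, this proves (2). ∎

### B. Proof of (3)

We prove a bound that is also precise enough for Section V.

**Lemma 4.** Under the assumptions of Theorem 1, let $\xi\in(0,1/2]$ and $K>1/(1-\xi)$ satisfy
$$\tau:=(1-\xi)^2\lambda\,h((1-\xi)K)\ge\max\{\Lambda,\ (1+\rho)/\rho\}.\tag{8}$$
Then, for a constant $A$ depending only on $\rho$ and $\xi$,
$$R_n\le K^\rho\Big[(1+\xi)^\rho+\xi+A\Big((K\lambda)^{-1-\rho}+\sqrt{L/n}+\min\{1,K/N\}\Big)\Big]+A(\lambda^{-\rho}+\Gamma).$$

To deduce (3), take $\xi=1/2$ and $K=A_1(1+\kappa/\lambda)$, where $A_1=32(1+\rho)/\rho$. For $y\ge0$,
$$\ln\Big(e+\frac y{\ln(e+y)}\Big)\ge\frac12\ln(e+y).$$
With $y=\Lambda/\lambda$, this gives $\kappa\ln(e+\kappa/\lambda)\ge\Lambda/2$. Since $h(t)\ge\frac t2\ln t$ for $t\ge e^2$, we obtain
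$$\tau\ge\frac{A_1}{16}\,\kappa\ln(e+\kappa/\lambda)\ge\frac{1+\rho}\rho\Lambda.$$
So (8) holds. Also $K\lambda\ge1$ and $\kappa\ge1$, and (3) follows. The rest of this section proves Lemma 4.

**1) The learner.** Put
$$\beta=(1-\xi)\bar\epsilon/M,\qquad\theta=K\beta,\qquad n_1=\lceil(1-\xi)n\rceil,\qquad n_2=n-n_1.$$
Let $\tilde P$ be the empirical distribution of the first $n_1$ samples. List the set $\mathcal A=\{x:\tilde P(x)\ge(1-\xi)\theta\}$ in decreasing order of $\tilde P$, and append the other symbols in uniformly random order. Let $r(x)$ be the position of $x$ in this list. The *score* of $x$ is $r(x)-V$, where $V$ is uniform on $(0,1)$.

Score each of the other $n_2$ samples, using a fresh random order and a fresh $V$ each time. Let $T$ be the $j$-th smallest score, where $j=\lceil(n_2+1)u\rceil$. If $j=n_2+1$, put $T=M$.

To guess $X$, draw one more order and one more $V$. Query the symbols of score at most $T$ in order, $L$ at a time, and then give up. The unqueried symbols are placed in guesses after the stopping point.

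Given $\tilde P$, the scores of these $n_2$ samples and of $X$ are i.i.d. and continuous. Hence the success probability $U$ given $(\tilde P,T)$ is distributed as the $j$-th smallest of $n_2$ uniform variables, with $U=1$ if $j=n_2+1$. Thus $\mathbb EU=j/(n_2+1)\ge u$, and the learner is valid.

Put $\tilde F(k)=\mathbb P[r(X)\le k\mid\tilde P]$ and $\tilde q(v)=\min\{k:\tilde F(k)\ge v\}$. Then
$$C_n(P)=\mathbb E\int_0^Uz(v)^\rho dv,\qquad z(v):=\lceil\tilde q(v)/L\rceil.\tag{9}$$

Let $\sigma=(U-u)_+\le\epsilon$ and $n'=n_2+1\ge\xi n$. For $2/n'\le t\le\epsilon$, Bernstein's inequality gives
$$\mathbb P[\sigma\ge t]=\mathbb P[\mathrm{Bin}(n_2,\epsilon-t)\ge\lfloor n'\epsilon\rfloor]\le e^{-n't^2/(10\epsilon)}.$$
Since $n\bar\epsilon\ge1$, it follows that
$$\mathbb E\sigma^{1+\rho}\lesssim_\xi(\bar\epsilon/n)^{(1+\rho)/2}.\tag{10}$$

**2) The exchange argument.** Let $P$ be sorted, and write $C^\star=C^\star(P)$. Let $\ell$ be the least integer with $\sum_{i\le\ell}\max\{P(i),\theta\}\ge u$. Define an infinite nonincreasing sequence and its quantile function by
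$$w_i=\begin{cases}\max\{P(i),\theta\},&i\le\ell,\\ \theta,&i>\ell,\end{cases}\qquad k(v)=\min\{k:w_1+\dots+w_k\ge v\}.$$
For $v\le u$ we have $k(v)\le q(v)$. Hence
$$C^\star\ge\int_0^u(k(v)/L)^\rho dv\ge\frac{\theta(\ell-1)^{1+\rho}}{(1+\rho)L^\rho}.\tag{11}$$

Call $i$ *heavy* if $i\le\ell$ and $P(i)\ge\theta$. Every other index has $w_i=\theta$. A heavy $i$ is *undercounted* if $\tilde P(i)<(1-\xi)P(i)$. Let $d$ be the total mass of the undercounted symbols. Count overestimated symbols by
$$\Phi_k=\big|\{x:\tilde P(x)\ge(1-\xi)\max\{w_k,KP(x)\}\}\big|.$$
This count is nondecreasing in $k$ and constant for $k>\ell$.

**Lemma 5.** For every $k\ge1$,
$$\tilde F(\lceil Kk\rceil+\Phi_k)\ge\min\{w_1+\dots+w_k-d,\ 1-\beta M\}.$$

*Proof:* Put $k'=\lceil Kk\rceil+\Phi_k$, and let $\mathcal S$ be the part of $\mathcal A$ in the first $k'$ positions. We may assume $k'<M$ and $P(\mathcal S)<1-\beta M$. A randomly filled position occurs among the first $k'$ only if $\mathcal S=\mathcal A$. Each such position then contributes $(1-P(\mathcal A))/(M-|\mathcal A|)\ge\beta$ to $\tilde F(k')$.

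Let $\mathcal I$ be $\{1,\dots,k\}$ with the undercounted indices removed. It suffices to show $\tilde F(k')\ge\sum_{i\in\mathcal I}w_i$. Let $\mathcal I_1$ consist of the heavy indices in $\mathcal I\cap\mathcal S$; their positions contribute $\sum_{i\in\mathcal I_1}w_i$. If $\mathcal I_2=\mathcal I\setminus\mathcal I_1$ is empty, we are done.

Otherwise put $w=\max_{i\in\mathcal I_2}w_i\ge w_k$. We claim that every $x\in\mathcal S$ has $\tilde P(x)\ge(1-\xi)w$.

- If $w=\theta$, this follows from the definition of $\mathcal A$. In this case, each random position contributes at least $\beta=w/K$.
- If $w>\theta$, the maximum is attained by a heavy symbol outside $\mathcal S$ that is not undercounted. This symbol lies in $\mathcal A$ and is ranked after all of $\mathcal S$. The claim follows, and there are no random positions.

Consequently, every $x\in\mathcal S$ with $P(x)<w/K$ is counted by $\Phi_k$. Apart from the positions of $\mathcal I_1$, at least $k'-\Phi_k-|\mathcal I_1|\ge K|\mathcal I_2|$ positions therefore contribute $w/K$ or more each. Their total is at least $w|\mathcal I_2|\ge\sum_{i\in\mathcal I_2}w_i$. ∎

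**3) Decomposition of the cost.** Put $J=\lceil8/\xi\rceil$, $Z=\sigma+d$, and $z^\star(v)=\lceil q(v)/L\rceil$. In (9), write
$$z^\rho=\min\{z,J\}^\rho+(z^\rho-J^\rho)_+.$$

For the first part, let $\gamma=\max_{0\le k\le JL}(F(k)-\tilde F(k))$. For each integer $0\le i<J$, the set $\{v\le U:z(v)>i\}$ has length $(U-\tilde F(iL))_+\le(u-F(iL))_++\sigma+\gamma$. Summing with weights $(i+1)^\rho-i^\rho$ gives
$$\int_0^U\min\{z,J\}^\rho dv\le\int_0^u\min\{z^\star,J\}^\rho dv+J^\rho(\sigma+\gamma).\tag{12}$$

For the second part, let $v\le1-\beta M$, and put $a=Kk(v+d)/L$ and $\phi=\Phi_{k(v+d)}/L$. Lemma 5 gives
$$z(v)\le a+\phi+2\le\max\{(1+\xi)a,\ J,\ 4\phi/\xi\},$$
where the last step distinguishes whether $\phi+2\le\xi a$. Thus
$$(z^\rho-J^\rho)_+\le\big((1+\xi)^\rho a^\rho-J^\rho\big)_++(4\phi/\xi)^\rho.$$
For larger $v$, use $z\le\lceil N\rceil$.

Integrate these bounds, shift the variable by $d$, and use $k(v)/L\le z^\star(v)$ on $(0,u]$. The result combines with (12) through the inequality
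$$\min\{z^\star,J\}^\rho+\big(((1+\xi)Kz^\star)^\rho-J^\rho\big)_+\le((1+\xi)Kz^\star)^\rho.$$
We obtain
$$C_n(P)\le(1+\xi)^\rho K^\rho C^\star+\mathbb E\big[J^\rho(\sigma+\gamma)+2^\rho I_1+(4/\xi)^\rho I_2+I_3\big],\tag{13}$$
where
$$I_1=\int_u^{u+Z}\Big(\frac{Kk(v)}L\Big)^\rho dv,\qquad I_2=\int_0^{u+Z}\Big(\frac{\Phi_{k(v)}}L\Big)^\rho dv,\qquad I_3=(U-1+\beta M)_+\lceil N\rceil^\rho.$$

**4) The sampling errors.** The symbols of $\mathcal A$ in the first $k$ positions have empirical mass at least $\tilde P(\{1,\dots,k\}\cap\mathcal X)-k\theta$. Hence $\gamma\le JL\theta+2\sqrt{JL}\,\|\tilde P-P\|_2$. Since $\gamma\le1$ and $\mathbb E\|\tilde P-P\|_2^2\le1/n_1$,
$$\mathbb E\gamma\lesssim_\xi\min\{1,K/N\}+\sqrt{L/n}.\tag{14}$$

Note that $n_1\theta\asymp K\lambda$. Lemma 2(a) and (10) give
$$\mathbb EZ\le\mathbb E\sigma+e^{-\xi^2n_1\theta/2}\lesssim_\xi n^{-1/2}+(K\lambda)^{-1-\rho}.\tag{15}$$
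By Minkowski's inequality,
$$(\mathbb Ed^{1+\rho})^{\frac1{1+\rho}}\le\sum_{i\text{ heavy}}P(i)\,e^{-\xi^2n_1P(i)/(2+2\rho)}\lesssim_\xi\ell/n.$$
If $\theta>1$, then $d=0$. If $\theta\le1$, then (11) and $C^\star\ge1/2$ give $\theta\ell^{1+\rho}/L^\rho\lesssim C^\star$. In both cases, (4) and (10) yield
$$\Upsilon:=\frac{\mathbb E(Z+\delta+\beta)^{1+\rho}}{(\beta L)^\rho}\lesssim_\xi\Gamma+K^\rho(K\lambda)^{-1-\rho}C^\star+\lambda^{-\rho}+\frac1M.\tag{16}$$

Put $\mu=1+\delta/\beta$. By (8), $Me^{-\tau}\le M\delta/\bar\epsilon\le\mu$. Lemma 2(a), applied with $(1-\xi)K$ in place of $K$, gives
$$\mathbb E\Phi_k\le Me^{-\tau w_k/\theta}\le\mu e^{-\tau(w_k/\theta-1)}.$$
Lemma 2(b) then gives $\mathbb E\Phi_k^{1+\rho}\lesssim\mu^{1+\rho}e^{-\tau(w_k/\theta-1)}$. Using Jensen's inequality, $\tau\rho/(1+\rho)\ge1$ and $e^{1-t}\le1/t$, we conclude that
$$\mathbb E\Phi_k^{1+\rho}\lesssim\mu^{1+\rho},\qquad\mathbb E\Phi_k^\rho\lesssim\mu^\rho\theta/w_k.\tag{17}$$

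**5) The three remainders.** Let $\zeta\in(0,1)$.

For $v\le u+Z$, we have $k(v)\le\ell-1+Z/\theta+2$. With $a_0=\theta(\ell-1)$, this gives
$$I_1\lesssim(\beta L)^{-\rho}(Za_0^\rho+Z^{1+\rho})+K^\rho Z.$$
Now $Za_0^\rho\le\zeta a_0^{1+\rho}+\zeta^{-\rho}Z^{1+\rho}$, and (11) gives $a_0^{1+\rho}/(\beta L)^\rho\lesssim K^\rho C^\star$. Hence
$$\mathbb EI_1\lesssim\zeta K^\rho C^\star+\zeta^{-\rho}\Upsilon+K^\rho\,\mathbb EZ.$$

For $\mathbb EI_2$, apply (17) on three ranges.

- The range $v\le u$ with $k(v)\le\mu/(\zeta K)$ contributes $\lesssim(\mu/L)^\rho\theta\mu/(\zeta K)\le\Upsilon/\zeta$, because each value $k$ is taken on an interval of length at most $w_k$.
- The rest of $(0,u]$ has $\mu<\zeta Kk(v)$. By (11), it contributes $\lesssim\zeta^\rho K^\rho C^\star$.
- The range $v>u$ contributes at most $(\beta L)^{-\rho}\,\mathbb E[Z^{1+\rho}+(\beta\Phi_{\ell+1})^{1+\rho}]\lesssim\Upsilon$.

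For $I_3$, note that
$$(U-1+\beta M)_+\le(\sigma+\delta-\xi\bar\epsilon)_+\le(\sigma+\delta)^{1+\rho}(\xi\bar\epsilon)^{-\rho}.$$
Therefore $\mathbb EI_3\lesssim_\xi\Upsilon$.

Choose $\zeta$, depending only on $\rho$ and $\xi$, so that the terms $\zeta K^\rho C^\star$ and $\zeta^\rho K^\rho C^\star$ contribute at most $\xi K^\rho C^\star$ to (13). Insert (14)–(16) and divide by $C^\star\ge1/2$. This proves Lemma 4. ∎

## V. Asymptotic Analysis

At the threshold $M\ln N$, the loss has an exact limit. The distortion level may vary with $M$.

**Theorem 2.** Fix $\rho>0$, $\epsilon\in(0,1/2]$ and $c>0$. Suppose that
$$N\to\infty,\qquad\frac{n\epsilon}{M\ln N}\to c,\qquad\frac n{N^{2\rho/(1+\rho)}}\to\infty.$$
The last condition is automatic for $\rho\le1$. Then
$$R_n\to K_c^{\,\rho},$$
where $K_c>1$ is the unique solution of $c\,h(K_c)=\rho/(1+\rho)$.

For example, if $\rho=1$, $\epsilon=1/2$ and $n\sim M\ln N$, the limit is $e$. An equation of the same form governs the maximum load of balls thrown into bins [22].

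*Proof:* For the converse, fix $K\in(1,K_c)$ and choose
$$c\,h(K)<a'<a<\rho/(1+\rho).$$
Use the planted family with $m=\lceil MN^{-a}\rceil$ and $s=(K-1)p$. Then $p\sim\epsilon/M$ and $ms\to0$. Put $k_1=ms/p=(K-1)m$ and
$$G:=\frac{ms\,(k_1/L)^\rho}{1+\rho}=\Theta(N^{\rho-a(1+\rho)})\to\infty.$$
Each planted symbol has mass $Kp$, and $k_1/L\to\infty$. By (1),
$$C^\star\le1+\int_0^{ms}\Big(\frac v{KpL}+3\Big)^\rho dv=(1+o(1))K^{-\rho}G.$$

The log-likelihood ratio of $\mathbb P$ to $\mathbb P_j$ is
$$n(\Theta_j)\ln K-n(1)\ln\big(1+s/P(1)\big),$$
where $n(x)$ counts the samples equal to $x$. Under $\mathbb P$, its mean is $(c\,h(K)+o(1))\ln N$ and its variance is $O(\ln N)$. For $k=k_1$ and fixed $t$, Chebyshev's inequality and (7) give
$$\mathbb P[\mathcal E_j]\le o(1)+N^{a'}\mathbb P_j[\mathcal E_j]=o(1)+O(N^{a'-a}),$$
uniformly in $j$. Since $t$ is arbitrary, $\psi(k_1)\to0$.

The function $\psi$ is nondecreasing. Integrating (6) shows that the average cost of any valid learner is at least
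$$L^{-\rho}\int_0^{k_1}\big[ms(1-\psi(k_1))-kp\big]\rho k^{\rho-1}dk=(1-o(1))G.$$
Thus $\liminf R_n\ge K^\rho$, and we let $K\uparrow K_c$.

For achievability, the assumptions give
$$\delta\to0,\qquad\lambda\sim c\ln N,\qquad\Lambda\sim\frac\rho{1+\rho}\ln N,\qquad\Gamma\to0.$$
For fixed $K>K_c$ and sufficiently small fixed $\xi$, condition (8) eventually holds. Lemma 4 gives $\limsup R_n\le K^\rho[(1+\xi)^\rho+\xi]$. Let $\xi\downarrow0$ and then $K\downarrow K_c$. ∎

## VI. Estimation of the Smooth Rényi Entropy

Let $n^\star(\eta)$ be the least sample size for which some estimator is within $\eta$ of $H^\epsilon_\alpha(P)$ with probability at least $2/3$, for every $P$. In this section, constants depend only on $\alpha$ and $\epsilon$.

**Theorem 3.** Fix $\alpha\in(0,1)$ and $\epsilon\in(0,1/2]$. There are $M_0$ and $\eta_0>0$ such that, for $M\ge M_0$ and $0<\eta\le\eta_0$,
$$n^\star(\eta)\asymp\big(1+M^{2\alpha-1}\ln M\big)\Big(\frac{M^{2-2\alpha}}{\eta^2}+\frac1{\eta^{2/\alpha}}\Big).$$
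The plug-in estimator attains this order.

At fixed accuracy, the order is $M\ln M+M^{2-2\alpha}$. For $\alpha=1/(1+\rho)$, this equals the threshold of Corollary 1 at $D=0$.

*Proof:* Put
$$\Delta=\sqrt{(1+M^{2\alpha-1}\ln M)/n},\qquad\omega(t)=t^\alpha+M^{1-\alpha}t.$$
We show that the optimal accuracy is of order $\omega(\Delta)$ whenever $\omega(\Delta)$ is below a small constant. In this range, $n$ exceeds a large multiple of $M\ln M$. The theorem then follows by solving $\omega(\Delta)\asymp\eta$ and using monotonicity in $n$.

**1) Converse.** First take the sources $P_0,P_1$ of Section IV-A, with mass difference $d=c_1/\sqrt n$. For small $c_1$, their $n$-fold products are within total variation distance $1/4$. Lemma 1 gives $S(P_0)=u^\alpha$ and
$$S(P_1)\ge(u-d)^\alpha+\max\{d^\alpha,\ d(M-1)^{1-\alpha}\}.$$
For large $M$, the entropies differ by $\gtrsim\omega(n^{-1/2})$. This gives a lower bound of that order on the accuracy.

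For the remaining term, put
$$m=\Big\lfloor\frac{M-1}2\Big\rfloor,\quad k=\lceil M^\alpha\rceil,\quad\gamma=c_2\sqrt{\frac{M\ln M}n},\quad p=\frac\epsilon{2m-k(1+2\gamma)}.$$
Here $\gamma\le1/2$ and $p\asymp1/M$. Set $p_0=(1+\gamma)p$ and $p_1=(1+2\gamma)p$.

Give symbol $1$ the mass $1-2mp=u-kp_1$. Form $m$ pairs of other symbols, and give pair $j$ the masses $p(1\pm\gamma V_j)$. Under hypothesis $i\in\{0,1\}$, the $V_j$ are i.i.d. with the law $\nu_i$ of Lemma 3, where $J=\lfloor\frac{1-\alpha}4\ln M\rfloor$. Put $d=k(p_1-p_0)$.

Under hypothesis $0$, all symbols other than $1$ have mass at most $p_0$. The optimizer in Lemma 1 takes mass $kp_0+d$ from them. By concavity,
$$S(P)\ge P(1)^\alpha+kp_0^\alpha+\max\{d^\alpha,\ dp_0^{\alpha-1}\}.$$

Under hypothesis $1$, the number of indices with $V_j=2$ is binomial with mean at least $m4^{-J}\gtrsim M^{(1+\alpha)/2}$. It is therefore at least $k$ with probability $1-o(1)$ as $M\to\infty$. On that event,
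$$S(P)\le P(1)^\alpha+kp_1^\alpha\le P(1)^\alpha+kp_0^\alpha+\alpha dp_0^{\alpha-1}\lesssim1.$$
The two ranges of entropy values are thus separated by $\gtrsim\omega(d)$, where $d\asymp\sqrt{M^{2\alpha-1}\ln M/n}$.

It remains to show that the hypotheses cannot be distinguished. Condition on the pair, or symbol $1$, into which each sample falls. This information has the same law for all values of the $V_j$, and different pairs are conditionally independent.

If a pair receives $t$ samples, their signs $s_1,\dots,s_t$ have density $\mathbb E\prod_i(1+\gamma Vs_i)$ relative to the uniform law. By Parseval's identity and moment matching, the total variation distance for this pair is at most
$$\Big(\sum_{l>J}\binom tl(2\gamma)^{2l}\Big)^{1/2}.$$
Here $t\sim\mathrm{Bin}(n,2p)$, so $\mathbb E\binom tl\le(2np)^l/l!$. By Jensen's inequality, the overall distance is at most
$$M\Big(\sum_{l>J}\frac{(8np\gamma^2)^l}{l!}\Big)^{1/2}\le M\Big(\frac{8enp\gamma^2}{J+1}\Big)^{(J+1)/2}\le\frac1M.$$
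The last two inequalities hold for small $c_2$, because $np\gamma^2\le c_2^2\ln M$ and $J+1\ge\frac{1-\alpha}4\ln M$.

An estimator with accuracy below half the separation would give a test whose two error probabilities sum to at most $2/3+o(1)$. This is impossible. Together, the two constructions give the lower bound $\gtrsim\omega(\Delta)$.

**2) Achievability.** Let $\tilde P$ be the empirical distribution. Put $\bar p_x=\max\{P(x),1/M\}$, so that $\sum_x\bar p_x\le2$. Apply Bernstein's inequality at each $x$ with failure probability $\bar p_x/6$. With probability at least $2/3$, all $x$ satisfy
$$|\tilde P(x)-P(x)|\le3\sqrt{\bar p_x\ln(12/\bar p_x)/n}\lesssim\Delta\,\bar p_x^{\,\alpha}.\tag{18}$$
Since $\Delta\bar p_x^{\,\alpha}\le\omega(\Delta)\bar p_x$, we have $\max\{\tilde P(x),1/M\}\ge\bar p_x/2$. The final bound in (18) therefore also holds with the roles of $P$ and $\tilde P$ exchanged. It suffices to deduce from that bound that $S(\tilde P)\le(1+O(\omega(\Delta)))S(P)$.

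Let $P$ be sorted, and put $Q=\min\{Q^*,\tilde P\}$. We have $P(i^*)\ge\epsilon/M$ and $S(P)\ge u^\alpha\ge1/2$. The missing mass therefore satisfies
$$d:=u-\sum_xQ(x)\lesssim\Delta\sum_{i\le i^*}P(i)^\alpha\le\Delta(S(P)+1)\lesssim\Delta S(P).$$

The residual $\tilde P-Q$ has total mass $\epsilon+d$. Take mass $d$ from its largest entries and add it to $Q$. This uses at most $1+dM/\epsilon$ entries. Subadditivity and concavity of $t^\alpha$ give
$$S(\tilde P)-S(P)\le(1+dM/\epsilon)^{1-\alpha}d^\alpha\lesssim\omega(d)\lesssim\omega(\Delta)S(P).$$
This completes the proof. ∎

## VII. Concluding Remark

For $\epsilon\le1/2$, we have determined, up to constants depending on $\rho$, how much the achievability bound of [6] must grow when the source is replaced by samples. We have also found the exact limiting loss at the threshold $M\ln N$ when the stopping term vanishes, and the sample complexity of estimating the entropy in the bound. Two questions remain open.

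*1) The stopping threshold:* Theorem 2 does not cover $\rho>1$ with $n\asymp N^{2\rho/(1+\rho)}$. There, Theorem 1 gives the order of $R_n$ but not its limit.

*2) Estimating the cost:* Theorem 3 concerns the entropy. We have not determined the sample complexity of estimating $C^\star(P)$ itself as a function of $D$.

## References

[1] J. L. Massey, "Guessing and entropy," *Proc. IEEE ISIT*, 1994.

[2] E. Arikan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, 1996.

[3] S. Kuzuoka, "On the conditional smooth Rényi entropy and its applications in guessing and source coding," *IEEE Trans. Inf. Theory*, vol. 66, no. 3, 2020.

[4] Y. Sakai and V. Y. F. Tan, "On smooth Rényi entropies: A novel information measure, one-shot coding theorems, and asymptotic expansions," *IEEE Trans. Inf. Theory*, vol. 68, no. 3, 2022.

[5] H. Wu and H. Joudeh, "Soft guessing under logarithmic loss," *Proc. IEEE ISIT*, 2023.

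[6] S. Saito, "Soft guessing under log-loss distortion allowing errors," arXiv:2307.11306, 2023.

[7] S. Saito and H. Joudeh, "Soft guessing under logarithmic loss allowing errors and variable-length source coding," arXiv:2510.09015, 2025.

[8] R. Renner and S. Wolf, "Simple and tight bounds for information reconciliation and privacy amplification," *Proc. ASIACRYPT*, 2005.

[9] R. Sundaresan, "Guessing under source uncertainty," *IEEE Trans. Inf. Theory*, vol. 53, no. 1, 2007.

[10] J. Blocki and P. Liu, "Towards a rigorous statistical analysis of empirical password datasets," *Proc. IEEE Symp. Security and Privacy*, 2023.

[11] C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan, "Volume optimality in conformal prediction with structured prediction sets," arXiv:2502.16658, 2025.

[12] G. Valiant and P. Valiant, "Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs," *Proc. STOC*, 2011.

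[13] J. Acharya, A. Orlitsky, A. T. Suresh, and H. Tyagi, "Estimating Rényi entropy of discrete distributions," *IEEE Trans. Inf. Theory*, vol. 63, no. 1, 2017.

[14] Q. Wang, "Settling the sample complexity of Rényi entropy estimation," arXiv:2610.10389, 2026.

[15] A. Adibi and P. Krysta, "Tight sample bounds for Rényi and min-entropy estimation," arXiv:2607.16966, 2026.

[16] V. Vovk, A. Gammerman, and G. Shafer, *Algorithmic Learning in a Random World*. Springer, 2005.

[17] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, vol. 47, no. 2, 2019.

[18] J. Jiao, K. Venkat, Y. Han, and T. Weissman, "Minimax estimation of functionals of discrete distributions," *IEEE Trans. Inf. Theory*, vol. 61, no. 5, 2015.

[19] L. Paninski, "A coincidence-based test for uniformity given very sparsely sampled discrete data," *IEEE Trans. Inf. Theory*, vol. 54, no. 10, 2008.

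[20] H. Koga, "Characterization of the smooth Rényi entropy using majorization," *Proc. IEEE ITW*, 2013.

[21] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, vol. 11, no. 1, 1983.

[22] M. Raab and A. Steger, "'Balls into bins': A simple and tight analysis," *Proc. RANDOM*, 1998.
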